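# Approximate Learning of Slowly Mixing Dynamic Models: A Sharp Smoothed Error Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Boyen and Koller analyzed an E-step for dynamic Bayesian networks that approximates the forward and backward messages at every time slice. If the approximations introduce projective error $\eta$ per slice, their theorem bounds the error of the expected sufficient statistics by $\eta/\kappa$. The mixing coefficient $\kappa$ is often exponentially small in the number of variables. We show that, after a small random perturbation of the parameters, the same algorithm depends only logarithmically on $\kappa$. Take any finite network with positive tables, any data, and $\eta\le1$. Multiply a table entry by $e^w$, with $w$ uniform on $[0,\sigma]$ and $\sigma\le1$. The expected count of that entry then has mean squared error $O(\eta\ln(1+\eta/\kappa)/\sigma)$. If the table is renormalized, the same bound holds for the corresponding derivative of the log-likelihood. For small $\eta$ and $\kappa$, we prove that the worst case of both errors has exact order $\min\{1,\ \eta^2/\kappa^2,\ \eta\ln(1+\eta/\kappa)/\sigma\}$. We extend the analysis to relative entropy and to short lookahead windows. Without any perturbation, we show that the log-likelihood lost in an approximate EM iteration is also at most logarithmic in $1/\kappa$.

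## 1 Introduction

Fitting a temporal model to incomplete data usually means computing, over and over, how often each local configuration is expected to have occurred. In a *hidden Markov model (HMM)*, two sweeps of message passing give these *expected sufficient statistics (ESS)*. In a *dynamic Bayesian network (DBN)* the messages are too large to store, so they are compressed after every step. Each compression is a small error, and a long sequence contains many of them.

Boyen and Koller [2] proved that these errors stay under control. If the forward and backward compressions introduce projective errors of at most $\varepsilon$ and $\delta$, and $\eta=\varepsilon+\delta$, their Theorem 3 states that the exact and approximate statistics satisfy

$$D_{\rm KL}[S\|\tilde S]\le D_{\rm Proj}[S,\tilde S]\le \eta/\kappa. \tag{1}$$

Here $\kappa$ is the rate at which the transition matrix contracts projective distance. Hoeffding's lemma improves the relative entropy bound to $\eta^2/(8\kappa^2)$, but either form is small only when $\eta\ll\kappa$. This is a severe demand. Even $n$ independent binary chains with a fixed flip probability below $1/2$ have $\kappa=e^{-\Theta(n)}$. Later general bounds for approximate filtering and smoothing also pay a power of an inverse mixing constant [14, 4], and the dimension-free bounds of [16, 8, 17] require weak interactions.

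In this paper we keep the algorithm and the error hypothesis of [2], and show that the factor $1/\kappa$ is needed only at exceptional parameter values. For positive tables and $\eta\le1$, the squared error of each expected count is

$$O\!\left(\frac{\eta\,\ln(1+\eta/\kappa)}{\sigma}\right)$$

on average over any interval of length $\sigma\le 1$ in the logarithm of its table entry. The constant is absolute. The data are arbitrary, the interactions may be strong, and the approximation errors may be chosen by an adversary who knows the parameters. For $n$ variables with table entries bounded below, the bound is $O(n\eta/\sigma)$. Perturbing all entries gives a relative entropy bound that is linear in the number of entries and polylogarithmic in $1/\kappa$. These statements concern tables that are not renormalized after the perturbation. For renormalized tables, we prove the squared error bound for the gradient of the log-likelihood.

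The main obstacle is that the approximate beliefs of consecutive slices disagree, so they need not be the marginals of any distribution over trajectories. We show that they can be made consistent at a relative entropy cost of $O(\eta\ln(1+\eta/\kappa))$ per slice. This makes the approximate statistics approximate subgradients of a convex function. Such subgradients are close to the true derivative at most points.

A two-state example shows that the logarithm is necessary and that the averaging cannot be dropped. A second example shows that, for renormalized tables, the gradient cannot be replaced by the counts. The consistency result itself holds at every parameter value, and we use it to analyze unperturbed approximate EM.

## 2 Preliminaries

We consider a DBN with $n$ finite-valued variables per slice. Each is either a hidden state variable or an observation variable whose parents are state variables of the same slice. An HMM is the case of one variable of each kind. The hidden trajectory is $x=(x_0,\dots,x_L)$, the initial state has a fixed positive distribution $\alpha_0$, and the responses $r_1,\dots,r_L$ are arbitrary.

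The parameter vector $\theta=(\theta_1,\dots,\theta_d)$ lists the entries of the $n$ conditional probability tables. All entries are positive unless we say otherwise. A *row* $u$ is the set of entries for one variable and one assignment to its parents. We call $\theta$ *normalized* if every row sums to one. Message passing and the bound (1) do not require normalization. The tables define a transition matrix $\mathcal T$ and an observation matrix $\mathcal O$, and we put $K_t(y,y')=\mathcal T(y,y')\,\mathcal O(y',r_t)$.

Let $N_j(x)$ be the number of slices at which entry $j$ is used. The posterior and the log-likelihood per slice are

$$P(x)\propto\alpha_0(x_0)\prod_j\theta_j^{N_j(x)},\qquad \ell(\theta)=\frac1L\ln\sum_x\alpha_0(x_0)\prod_j\theta_j^{N_j(x)} .$$

The ESS are the expected counts $S_j=E_P[N_j]/L$. The counts in table $i$ form a probability vector $S_{[i]}$. For normalized $\theta$, the *score* of an entry $j$ in row $u$ is

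$$U_j=S_j-\theta_jS_u,\qquad S_u=\sum_{j'\in u}S_{j'} .$$

We write $S^Q$ and $U^Q$ when $P$ is replaced by another distribution $Q$ over trajectories.

For $v\in\mathbb R^d$, let $\theta[v]$ have entries $\theta_je^{v_j}$, and let $\theta\langle v\rangle$ be $\theta[v]$ with its rows renormalized. The function $v\mapsto\ell(\theta[v])$ is convex, and its gradient is the ESS at $\theta[v]$. The gradient of $v\mapsto\ell(\theta\langle v\rangle)$ is the score at $\theta\langle v\rangle$.

The inequality $\ln E_Pe^F\ge E_QF-D_{\rm KL}[Q\|P]$ gives the free energy bound of [15]: for all $Q$ and $\theta'$,

$$\ell(\theta')-\ell(\theta)\ \ge\ \sum_jS^Q_j\ln\frac{\theta'_j}{\theta_j}-\frac1LD_{\rm KL}[Q\|P]. \tag{2}$$

For normalized $\theta$, Hoeffding's lemma gives $\ln\sum_{j\in u}\theta_je^{v_j}\le\sum_{j\in u}\theta_jv_j+\frac14\sum_{j\in u}v_j^2$. Since $S_u^Q\le1$, it follows that

$$\ell(\theta\langle v\rangle)-\ell(\theta)\ \ge\ U^Q\cdot v-\frac14\|v\|^2-\frac1LD_{\rm KL}[Q\|P]. \tag{3}$$

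Norms are Euclidean. We write $\operatorname{osc}f=\max f-\min f$, and ${\rm TV}$ for total variation distance, with values in $[0,1]$. We also write $H(a,c)=a\ln(a/c)-a+c\ge0$, so that $D_{\rm KL}[p\|q]=\sum_yH(p_y,q_y)$.

## 3 Belief state approximation

The algorithm of [2] propagates each message through one slice and replaces the result by a simpler vector. Starting from $\tilde\alpha_0=\alpha_0$ and $\tilde\beta_L=\mathbf 1$, any such scheme can be written as

$$\tilde\alpha_t\propto(\tilde\alpha_{t-1}K_t)\,e^{a_t},\qquad \tilde\beta_t\propto(K_{t+1}\tilde\beta_{t+1})\,e^{b_t}\qquad(1\le t<L),$$

where the factors $e^{a_t}$ and $e^{b_t}$ act entrywise. The approximate joint beliefs are

$$\tilde\psi_t(y,y')\propto\tilde\alpha_{t-1}(y)\,K_t(y,y')\,\tilde\beta_t(y')\qquad(1\le t\le L).$$

With $a_t=b_t=0$ we recover the exact messages $\alpha_t,\beta_t$ and the two-slice marginals $\psi_t$ of $P$. Using $\tilde\psi_t$ in place of $\psi_t$ gives the approximate counts $\tilde S$ and scores $\tilde U$.

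**Definition 1** The *projective distance* of positive vectors is $D_{\rm Proj}[p,q]=\operatorname{osc}\ln(p/q)$. Given error bounds $\varepsilon_t,\delta_t$, an approximation is *admissible* if $\operatorname{osc}a_t\le\varepsilon_t$ and $\operatorname{osc}b_t\le\delta_t$ for all $t$. We put $\eta_t=\varepsilon_t+\delta_t$ and $\eta=\max_t\varepsilon_t+\max_t\delta_t$.

Constant error bounds give the hypothesis of (1). For probability vectors, the log-odds of any event differ by at most the projective distance, so

$${\rm TV}(p,q)\le\min\{1,\ D_{\rm Proj}[p,q]/4\}. \tag{4}$$

The *cross ratios* of a positive matrix $M$ are the numbers $M_{ab'}M_{a'b}/(M_{ab}M_{a'b'})$. We fix $k\in(0,1]$ such that all cross ratios of $\mathcal T$ are at least $k^2$, and put $\kappa=2k/(1+k)$. The largest such $k$ gives the coefficient of [2]. When the parameters are random, $k$ must be valid for every value that can be drawn. Note that $k\le\kappa\le2k$, and that $K_t$ and $\tilde\psi_t$ have the same cross ratios as $\mathcal T$.

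**Lemma 1** ([1]; [6, Theorem 2.6]) *Let all cross ratios of $M$ be at least $k^2$. Put $D=D_{\rm Proj}[p,q]$ and $D'=D_{\rm Proj}[Mp,Mq]$. Then*

$$D'\le2\ln(1/k),\qquad D'\le(1-\kappa)D,\qquad \tanh(D'/4)\le(1-\kappa)\tanh(D/4).$$

With $z=e^{D/2}$, the third inequality reads $e^{D'/2}\le(z+k)/(1+kz)$. The second gives $D_{\rm Proj}[\psi_t,\tilde\psi_t]\le\eta/\kappa$, as in [2], and hence

$$|S_j-\tilde S_j|,\ |U_j-\tilde U_j|\ \le\ \min\{1,\ \eta/(4\kappa)\}. \tag{5}$$

Our bounds use the following quantity in place of $\eta/\kappa$.

**Definition 2** The *error cost* is

$$\gamma=\frac1L\sum_{t=1}^{L-1}\Gamma(\eta_t),\qquad\text{where}\quad\Gamma(s)=\min\{s,1\}\,\ln\!\Big(1+\frac{e^s-1}{\kappa}\Big).$$

The function $\Gamma$ is increasing and satisfies

$$(\ln2)\,s\min\{1,s/\kappa\}\le\Gamma(s)\le s+\ln(1/\kappa),\qquad \Gamma(s)\le2s\ln(1+s/\kappa)\ \text{ for } s\le1. \tag{6}$$

These follow from $e^s\le1+(e^s-1)/\kappa\le e^s/\kappa$, from $s\le e^s-1\le2s$ on $[0,1]$, and from concavity of the logarithm.

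We first show that $\Gamma$ bounds the cost of moving one marginal of a joint belief while the other stays fixed.

**Lemma 2** *Let $\psi$ be a positive joint distribution with marginals $\lambda,\rho$ and with all cross ratios at least $k^2$. Let $\rho'$ be a distribution with $D_{\rm Proj}[\rho,\rho']\le s$. Then some positive joint distribution $\phi$ with marginals $\lambda,\rho'$ satisfies $D_{\rm KL}[\phi\|\psi]\le2\Gamma(s)$.*

**Proof.** By Sinkhorn's theorem [18], the rows and columns of a positive matrix can be rescaled to have any prescribed positive sums of equal total. So there is a distribution $\phi(y,y')=\psi(y,y')e^{g(y)+h(y')}$ with marginals $\lambda,\rho'$. The two marginal constraints say

$$e^{-g(y)}=\frac{(\psi e^h)(y)}{(\psi\mathbf 1)(y)},\qquad e^{-h(y')}=\frac{\rho(y')}{\rho'(y')}\sum_y\psi(y\mid y')\,e^{g(y)} .$$

Write $\operatorname{osc}h=2\ln z$, with $z\ge1$. The first constraint and Lemma 1 give $\operatorname{osc}g\le2\ln\frac{z+k}{1+kz}$. The second gives $\operatorname{osc}h\le s+\operatorname{osc}g$. Together they yield

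$$1+kz\le e^{s/2}(1+k/z)\le e^{s/2}(1+k).$$

Hence $z\le1+2(e^{s/2}-1)/\kappa\le1+(e^s-1)/\kappa$. Since $\phi$ and $\psi$ have the same first marginal,

$$D_{\rm KL}[\phi\|\psi]+D_{\rm KL}[\psi\|\phi]=\sum(\phi-\psi)(g+h)=\sum(\rho'-\rho)h\le{\rm TV}(\rho,\rho')\cdot2\ln z .$$

By (4), the right side is at most $2\Gamma(s)$. ∎

Applying this at every slice produces one distribution over trajectories that is close both to the posterior and to the algorithm's output. It is used only in the analysis.

**Lemma 3** *For every positive $\theta$ and every admissible approximation, there is a positive distribution $Q$ over trajectories such that*

$$\frac1LD_{\rm KL}[Q\|P]\le5\gamma,\qquad D_{\rm KL}\big[S^Q_{[i]}\,\big\|\,\tilde S_{[i]}\big]\le2\gamma\quad\text{for every table } i.$$

**Proof.** Let $\rho_t$ be the second marginal of $\tilde\psi_t$, and let $\lambda_t$ be the first marginal of $\tilde\psi_{t+1}$. For $1\le t<L$,

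$$\rho_t\propto\tilde\alpha_t\tilde\beta_te^{-a_t},\qquad\lambda_t\propto\tilde\alpha_t\tilde\beta_te^{-b_t},$$

so $D_{\rm Proj}[\rho_t,\lambda_t]\le\eta_t$. Lemma 2 gives $\phi_t$ with marginals $\lambda_{t-1},\lambda_t$ and $D_{\rm KL}[\phi_t\|\tilde\psi_t]\le2\Gamma(\eta_t)$. Put $\phi_L=\tilde\psi_L$. Consecutive $\phi_t$ agree on their common slice, so they are the two-slice marginals of a Markov chain $Q$. The second claim follows from data processing and joint convexity of relative entropy.

For the first claim, let $R$ be the Markov chain with initial distribution $\lambda_0\propto\alpha_0\,(K_1\tilde\beta_1)$ and transitions

$$\tilde\psi_t(y'\mid y)=\frac{K_t(y,y')\tilde\beta_t(y')}{(K_t\tilde\beta_t)(y)} .$$

The product of these factors telescopes to

$$R(x)\propto P(x)\,e^{B(x)},\qquad B(x)=\sum_{t=1}^{L-1}b_t(x_t). \tag{7}$$

The chain rule gives $D_{\rm KL}[Q\|R]=\sum_tD_{\rm KL}[\phi_t\|\tilde\psi_t]\le2L\gamma$. Let $P_t$ be the posterior marginal of $x_t$. By Jensen's inequality,

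$$D_{\rm KL}[Q\|P]=D_{\rm KL}[Q\|R]+E_QB-\ln E_Pe^B\le2L\gamma+\sum_t\delta_t\,{\rm TV}(\lambda_t,P_t). \tag{8}$$

It remains to bound the last sum. Put $c_{ts}=(1-\kappa)^{|t-s|}$. This matrix is symmetric, with row sums at most $2/\kappa$. Lemma 1 gives

$$D_{\rm Proj}[\lambda_t,P_t]\le D_{\rm Proj}[\tilde\alpha_t,\alpha_t]+D_{\rm Proj}[K_{t+1}\tilde\beta_{t+1},\beta_t]\le\sum_sc_{ts}\eta_s .$$

The sum in (8) is therefore at most $\sum_t\eta_t\min\{1,\frac14\sum_sc_{ts}\eta_s\}$. Call $t$ *large* if $\eta_t>\kappa$, and *small* otherwise.

- Large $t$ contribute at most $\sum_{\rm large}\eta_t$.
- Pairs with $t$ small and $s$ large contribute at most $\frac14\kappa\cdot\frac2\kappa\sum_{\rm large}\eta_s=\frac12\sum_{\rm large}\eta_s$.
- Pairs with both indices small contribute at most $\frac1{2\kappa}\sum_{\rm small}\eta_t^2$, because $2\eta_t\eta_s\le\eta_t^2+\eta_s^2$.

The total is at most $\frac32\sum_t\eta_t\min\{1,\eta_t/\kappa\}$, which is at most $3L\gamma$ by (6). ∎

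Through (2) and (3), Lemma 3 supplies approximate subgradients. The next lemma bounds their distance from the true derivative. For a convex function $G$ on an interval $I$, call $s$ a *$\xi$-slope at $z$* if $G(z')\ge G(z)+s(z'-z)-\xi$ for all $z'\in I$.

**Lemma 4** *Let $G$ be convex and continuously differentiable on a compact interval $I$, with $G'(I)\subseteq J=[s_1,s_2]$. Let suprema range over the $\xi$-slopes $s\in J$ at $z$. Then*

$$\int_I\sup_s\,(G'(z)-s)^2\,dz\le4\xi(s_2-s_1).$$

*If $s_1>0$, then also $\int_I\sup_sH(G'(z),s)\,dz\le2\xi\ln(s_2/s_1)$.*

**Proof.** Let $A_s$ be the set of points at which $s$ is a $\xi$-slope. This is the interval on which $G(z)-sz$ is within $\xi$ of its minimum. That function first decreases and then increases, so its variation on $A_s$ is at most $2\xi$:

$$\int_{A_s}|G'(z)-s|\,dz\le2\xi .$$

For fixed $z$, the $\xi$-slopes form an interval containing $G'(z)$. Hence, for any weight $m\ge0$, Tonelli's theorem gives

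$$\int_I\sup_s\left|\int_{G'(z)}^s|G'(z)-s'|\,m(s')\,ds'\right|dz\le\int_Jm(s')\int_{A_{s'}}|G'(z)-s'|\,dz\,ds'\le2\xi\int_Jm .$$

The quantity inside the supremum is $(G'(z)-s)^2$ when $m=2$. It is $H(G'(z),s)$ when $m(s')=1/s'$. ∎

We can now state the main result. Exact and approximate inference are run on the same perturbed tables. Each supremum ranges over all admissible approximations and is taken after the perturbation is drawn. We write $\mathbf e_j$ for the $j$th unit vector.

**Theorem 5** *Fix any network, positive tables $\theta$, data, entry $j$ and $\sigma\in(0,1]$. Let $w$ be uniform on $[0,\sigma]$, and let $v$ be uniform on $[0,\sigma]^d$.*

*(a) At the tables $\theta[w\mathbf e_j]$,*
$$E\sup\,(S_j-\tilde S_j)^2\le80\,\gamma/\sigma .$$

*(b) At the normalized tables $\theta\langle w\mathbf e_j\rangle$,*
$$E\sup\,(U_j-\tilde U_j)^2\le80\,\gamma/\sigma .$$

*(c) At the tables $\theta[v]$,*
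$$E\sup\sum_{i=1}^nD_{\rm KL}\big[S_{[i]}\,\big\|\,\tilde S_{[i]}\big]\le300\,d\,\big(\eta+\ln(2/\kappa)\big)\,\gamma/\sigma .$$

*In each case, if $\eta\le1$ then $\gamma\le2\eta\ln(1+\eta/\kappa)$.*

**Proof.** The last assertion follows from (6). The functions $a_t,b_t$ may be taken in a fixed compact set, so the suprema are continuous in the parameters.

(a) Write $\ell(w)=\ell(\theta[w\mathbf e_j])$. Fix $w$ and an admissible approximation, and take $Q$ from Lemma 3. For every real $h$, the Fenchel–Young inequality for the exponential gives

$$S_j^Qh\ge\tilde S_j(1-e^{-h})-H(S^Q_j,\tilde S_j).$$

The last term is at most $2\gamma$ by Lemma 3. So (2) implies

$$\ell(w+h)-\ell(w)\ge\tilde S_j(1-e^{-h})-7\gamma. \tag{9}$$

Change variables to $z=-e^{-w}$, and put $G(z)=\ell(w)$. Then $G'(z)=e^wS_j$. This is nondecreasing, because $S_j$ is nonnegative and nondecreasing in $w$, so $G$ is convex. Increasing $w$ by $h$ increases $z$ by $e^{-w}(1-e^{-h})$. Thus (9) says that $s=e^w\tilde S_j$ is a $7\gamma$-slope of $G$ at $z$. Since $dz=e^{-w}dw$,

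$$(S_j-\tilde S_j)^2\,dw\le(G'(z)-s)^2\,dz,\qquad H(S_j,\tilde S_j)\,dw=H(G'(z),s)\,dz. \tag{10}$$

Lemma 4 with $J=[0,e]$ gives $\int_0^\sigma\sup(S_j-\tilde S_j)^2\,dw\le28e\gamma\le80\gamma$.

(b) Put $G(w)=\ell(\theta\langle w\mathbf e_j\rangle)+w^2/4$, so that $G'(w)=U_j+w/2$. By (3) with $Q=P$, the function $G$ lies above its tangents and is convex. By (3) with the $Q$ of Lemma 3, the number $U^Q_j+w/2$ is a $5\gamma$-slope at $w$. Lemma 4 with $J=[-1,3/2]$ shows that $|U_j-U_j^Q|$ is bounded, for all admissible approximations, by a function of $w$ with mean square at most $50\gamma/\sigma$.

The score is the expectation, under the count vector of its table, of a function with oscillation at most one. Pinsker's inequality and Lemma 3 therefore give $|U^Q_j-\tilde U_j|\le\sqrt\gamma$. Minkowski's inequality finishes the proof, since $(\sqrt{50}+1)^2<80$.

(c) The sum to be bounded equals $\sum_jH(S_j,\tilde S_j)$. Fix $j$ and condition on all coordinates of $v$ except $w=v_j$. If entry $j$ refers to an observation value that never occurs, both counts vanish and the term is zero. Otherwise both are positive.

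As $w$ moves away from $0$, the entries of each $K_t$ change by factors in $[1,e]$. By the first bound of Lemma 1, an approximate forward message at $w$ is within projective distance $\max_t\varepsilon_t+1+2\ln(1/k)$ of the exact message at $0$. The same holds backward, with $\delta_t$ in place of $\varepsilon_t$. So every $\tilde\psi_t$ at $w$ is within

$$M=\eta+3+4\ln(2/\kappa)$$

of $\psi_t$ at $0$. This also covers exact inference at $w$, which is admissible.

Let $S_j^0$ be the exact count at $w=0$. Both $e^wS_j$ and $e^w\tilde S_j$ then lie in $J=[e^{-M}S_j^0,\ e^{M+1}S_j^0]$. By (10) and Lemma 4,

$$\int_0^\sigma\sup H(S_j,\tilde S_j)\,dw\le14\gamma(2M+1)\le300\,\gamma\,\big(\eta+\ln(2/\kappa)\big).$$

Divide by $\sigma$, average over the other coordinates, and sum over $j$. ∎

To compare this with (1), suppose $\theta$ is normalized with all entries at least $p$, where $p\le1/2$, and let $\eta\le1$. The entries of $\mathcal T$ lie in $[p^n,1]$ before the perturbation, so we may take $\ln(1/\kappa)=O(n\ln(1/p))$. Parts (a) and (b) then give $O(\eta\,n\ln(1/p)/\sigma)$, and part (c) gives $O(\eta\,d\,n^2\ln^2(1/p)/\sigma)$. The factor multiplying $\eta$ in (1) can be exponential in $n$. Markov's inequality turns each bound into one that holds, for all admissible approximations at once, outside a small set of perturbations.

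## 4 Tightness

Together with (5), Theorem 5 bounds the mean squared errors in (a) and (b), for $\eta\le1$, by an absolute constant times

$$\mathcal E(\eta,\kappa,\sigma)=\min\Big\{1,\ \frac{\eta^2}{\kappa^2},\ \frac{\eta\ln(1+\eta/\kappa)}{\sigma}\Big\}.$$

This is the right order in all three arguments. In the example below, two trajectories are tied at every parameter value. The approximation errors then weight them differently in the two halves of the sequence.

**Theorem 6** *There is an absolute constant $c>0$ with the following property. Let $\eta=\varepsilon+\delta>0$ and $\kappa>0$ satisfy $\eta+\kappa\le10^{-4}$, and let $\sigma\in(0,1]$. There are a two-state HMM with coefficient $\kappa$, a data sequence, an entry $j$, and an approximation with errors at most $\varepsilon,\delta$, for which the mean squared errors in Theorem 5(a) and (b) are both at least $c\,\mathcal E(\eta,\kappa,\sigma)$.*

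**Proof.** *The model.* The states are $0$ and $1$, and $\alpha_0$ is uniform. The state repeats with probability $k/(1+k)$ and alternates otherwise, where $k=\kappa/(2-\kappa)$. There are two responses $\mathsf A,\mathsf B$, and all observation entries are $1/2$ before the perturbation. Let $j$ be the entry for emitting $\mathsf A$ in state $1$. Perturbing it does not change $\kappa$.

Let $L=4m$ be the largest multiple of $4$ with $L(\eta+\kappa)\le1/2000$. Then $L(\eta+\kappa)\ge1/4000$. The data are $(\mathsf{AB})^m(\mathsf{BA})^m$.

Let $x^+$ be the alternating trajectory that is in state $1$ at even times, and let $x^-$ be its complement. On each of them, each state emits each response $m$ times. They therefore have equal posterior probability for every $w$, with or without renormalization. Let $P^0$ be uniform on $\{x^+,x^-\}$.

Suppose that $w\le w_1=L^{-1}\ln(2+\eta/\kappa)$. Any two observation entries are within a factor $e^w$. A trajectory with $i$ repeats therefore has at most $k^ie^{wL}$ times the weight of $x^+$. There are $2\binom Li$ such trajectories, so

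$$q:={\rm TV}(P,P^0)\le\big((1+k)^L-1\big)e^{wL}\le2\kappa L(2+\eta/\kappa)\le1/500 .$$

*The approximation.* Put $\zeta=\max\{\varepsilon,\delta\}$. If $\varepsilon\ge\delta$, take $a_s(y)=\zeta\,1\{y=x_s^+\}$ and $b_s=0$, and set $I_t=\{1,\dots,t-1\}$. Otherwise exchange the roles of $a_s$ and $b_s$, and set $I_t=\{t,\dots,L-1\}$. In both cases $\tilde\psi_t$ is a marginal of the distribution proportional to $Pe^{\zeta Z_t}$, where $Z_t=\#\{s\in I_t:x_s=x_s^+\}$.

*The error.* The statistic in question is the time average of the expectations of

$$f_t=1\{x_t=1\}\,\big(1\{r_t=\mathsf A\}-p\big).$$

Here $p=0$ for the count, and $p$ is the perturbed value of entry $j$ for the score. We have

$${\rm Cov}_{P^0}(f_t,Z_t)=\tfrac14(-1)^t\big(1\{r_t=\mathsf A\}-p\big)\,|I_t| .$$

When $|I_t|=t-1$, these covariances sum to $\frac14\big(m(2m+1)-2mp\big)\ge L^2/64$. When $|I_t|=L-t$, the sum only changes sign, because $\sum_t(-1)^t(1\{r_t=\mathsf A\}-p)=0$.

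Since $\operatorname{osc}f_t\le1$ and $0\le Z_t\le L$, replacing $P^0$ by $P$ changes each covariance by at most $3qL$. Consider the expectation of $f_t$ under the distribution proportional to $Pe^{hZ_t}$, as a function of $h$. Its derivative at $0$ is ${\rm Cov}_P(f_t,Z_t)$. Its second derivative is the tilted moment $E[(f_t-Ef_t)(Z_t-EZ_t)^2]$, whose absolute value is at most $L^2/4$. By Taylor's theorem, the absolute error of the statistic is at least

$$\zeta L\Big(\frac1{64}-3q-\frac{\zeta L}8\Big)\ge\frac{\zeta L}{128}\ge c_1\frac{\eta}{\eta+\kappa} \tag{11}$$

for an absolute constant $c_1>0$.

This holds for all $w\le w_1$, and $w_1\ge(\eta+\kappa)\ln(2+\eta/\kappa)$. The mean squared error is thus at least

$$c_1^2\min\Big\{\frac{\eta^2}{(\eta+\kappa)^2},\ \frac{\eta^2\ln(2+\eta/\kappa)}{(\eta+\kappa)\,\sigma}\Big\}.$$

Finally, with $s=\eta/\kappa$, use $\frac s{1+s}\ge\frac12\min\{1,s\}$ and $\frac s{1+s}\ln(2+s)\ge\frac13\ln(1+s)$. ∎

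By (11), the error at a single parameter value can be of order $\min\{1,\eta/\kappa\}$. No bound logarithmic in $1/\kappa$ can therefore hold at every parameter value.

The difference between parts (a) and (b) of Theorem 5 is also necessary. Take a two-state chain with uniform $\alpha_0$ and a single response, which *changes* state with probability $k/(1+k)$. Let $j$ be the transition $1\to1$, and use the tables $\theta\langle w\mathbf e_j\rangle$. Their coefficient stays within a constant factor of $\kappa$. Keep the same $L$, and let $x^+$ and $x^-$ be the constant trajectories $1$ and $0$. Then $q\le kL$ for every $w\in[0,1]$. For $f_t=1\{x_{t-1}=x_t=1\}$, the covariances under $P^0$ sum to $L(L-1)/8$. Hence (11) holds for the count $S_j$ on the whole interval.

The logarithm comes from multiplying two separately approximated messages. It disappears if we instead sample from the chain $R$ of (7), which uses only the backward messages.

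**Proposition 7** *Allow zero table entries, provided that $\theta_j>0$ and the data have positive likelihood. Suppose $\operatorname{osc}b_t\le\delta$ for all $t$. Then, at $\theta[w\mathbf e_j]$ with $w$ uniform on $[0,\sigma]$,*

$$E\sup\,(S_j-S_j^R)^2\le4\delta/\sigma .$$

**Proof.** The approximate and exact backward messages have the same supports, so (7) still holds. It gives $D_{\rm KL}[R\|P]\le\operatorname{osc}B\le L\delta$. By (2), $S^R_j$ is a $\delta$-slope of $w\mapsto\ell(\theta[w\mathbf e_j])$. Apply Lemma 4 with $J=[0,1]$. ∎

Estimating $S_j^R$ from $N$ independent trajectories adds a variance of at most $1/(4N)$.

## 5 Batch and online learning

As [2] points out, small errors may send EM toward a different local maximum. We can still ask whether approximate EM keeps the two basic properties of exact EM: it does not decrease the likelihood, and it approaches stationarity. Lemma 3 gives approximate forms of both, with no perturbation of the parameters.

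An approximate EM iteration replaces each $\theta_j$ by $\tilde S_j/\tilde S_u$, where $u$ is the row of $j$. We assume that every value of every observation variable occurs in the data, so that the iterates stay positive.

**Theorem 8** *Let $\theta^{(0)},\dots,\theta^{(N)}$ be approximate EM iterates from positive normalized tables. Suppose each E-step has error cost at most $\gamma$, computed with the coefficient $\kappa$ of its own iterate. Then, for every $m<N$,*

$$\ell(\theta^{(m+1)})\ge\ell(\theta^{(m)})-(2n+5)\gamma .$$

*Moreover, there are $m<N$ and $v$ with $\|v\|^2\le20\gamma$ such that the exact score at $\theta^{(m)}\langle v\rangle$ satisfies*

$$\|U\|^2\le\frac{2\,|\ell(\theta^{(0)})|}N+(4n+50)\gamma .$$

**Proof.** At iteration $m$, take $Q$ from Lemma 3. Put $\bar\theta_j=S^Q_j/S^Q_u$, and write $\theta_u$ for row $u$ of $\theta$. Define

$$\Delta_m=\sum_uS^Q_u\,D_{\rm KL}[\bar\theta_u\|\theta^{(m)}_u]\ge0 .$$

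By (2),

$$\ell(\theta^{(m+1)})-\ell(\theta^{(m)})\ge\Delta_m-\sum_uS^Q_u\,D_{\rm KL}[\bar\theta_u\|\theta_u^{(m+1)}]-5\gamma .$$

By the chain rule, the sum over $u$ is at most $\sum_iD_{\rm KL}[S^Q_{[i]}\|\tilde S_{[i]}]\le2n\gamma$. This proves the first claim. Summing over $m$ and using $\ell\le0$, we also find an $m$ with $\Delta_m\le|\ell(\theta^{(0)})|/N+(2n+5)\gamma$.

Fix this $m$ and its $Q$. Probability vectors satisfy $\|p-q\|^2\le2\,{\rm TV}(p,q)^2\le D_{\rm KL}[p\|q]$, so $\|U^Q\|^2\le\Delta_m$. Following the idea of [3], consider

$$\Phi(v)=\ell(\theta^{(m)}\langle v\rangle)-U^Q\cdot v+\tfrac12\|v\|^2 .$$

By (3), $\Phi(v)\ge\Phi(0)-5\gamma+\frac14\|v\|^2$. Hence $\Phi$ has a minimizer, and it satisfies $\|v\|^2\le20\gamma$. The exact score there is $U^Q-v$, whose squared norm is at most $2\Delta_m+40\gamma$. ∎

The error cost is an average over time, so it tolerates occasional large errors. This lets us treat the *static* window scheme that [2] proposed for online learning. That scheme restarts the backward message from the uniform vector every $W$ slices. We analyze its E-step at fixed parameters.

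**Corollary 9** *Let $\theta$ be positive and normalized. Suppose $\tilde\beta_t=\mathbf 1$ whenever $W$ divides $t$, and all other forward and backward errors are at most $\varepsilon$ and $\delta$, with $\varepsilon+\delta\le1$. Then Theorem 5(a) and (b) hold with*

$$\gamma\le2(\varepsilon+\delta)\ln\Big(1+\frac{\varepsilon+\delta}\kappa\Big)+\frac{2+3\ln(2/\kappa)}W .$$

**Proof.** After one entry is perturbed, the row sums of $\mathcal T$ lie in $[1,e]$. By Lemma 1, the backward error at a restart is at most

$$D_{\rm Proj}[\mathbf 1,\mathcal T\mathbf 1]+D_{\rm Proj}[\mathcal T\mathbf 1,K_{t+1}\tilde\beta_{t+1}]\le1+2\ln(2/\kappa).$$

By (6), such a slice has $\Gamma(\eta_t)\le2+3\ln(2/\kappa)$. There are at most $L/W$ restarts, and (6) also bounds the cost of the other slices. ∎

The contraction argument of [2] needs $W$ to be at least of order $1/\kappa$ before its bound becomes small. For fixed $\sigma$ and a fixed allowance for the mean squared error due to windowing, a window of order $\ln(2/\kappa)$ is enough.

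## 6 Conclusion and extensions

For small $\eta$ and $\kappa$, we have determined the worst-case mean squared error of the Boyen–Koller E-step under a small random change of a table entry. Once $\eta$ exceeds $\kappa$, slower mixing costs only a logarithmic factor. The same logarithm controls the likelihood lost by unperturbed EM and the length of a sufficient lookahead window.

The closest analyses, apart from [2], also propagate one-step errors through a forgetting estimate. Le Gland and Oudjane [14] treat approximate filters. Ihler, Fisher and Willsky [13] treat message errors by a nonlinear contraction, and Cohen and Fausti [6] give the sharp form that we use. Chagneux et al. [4] bound the error of additive statistics under variational smoothing, with a constant quadratic in the ratio of the upper and lower bounds on the kernels. Del Moral and Gerber [7] allow non-compact state spaces and weaker error norms. The logarithm in their bound is of the local error, and forgetting enters through a model-dependent constant. All these bounds are for a fixed parameter value, where (11) rules out a logarithmic dependence on $\kappa$ in our setting. The results of [16, 8, 17] are complementary. They need weak interactions, but they bound the error of a specific factorization, whereas we follow [2] in taking the one-step errors as given.

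Several of our tools come from elsewhere. Averaging over a small perturbation is the smoothed analysis of Spielman and Teng [19]. That close convex free energies have close derivatives at most points goes back at least to Griffiths [11]. Lemma 4 is a quantitative statement of this kind, and related estimates appear in [5]. Projective distance was applied to matrix scaling in [9], and the symmetrized entropy identity in Lemma 2 is standard in entropic optimal transport (see [10]). Heskes and Zoeter [12] address the disagreement between consecutive beliefs algorithmically, by expectation propagation.

We do not know whether the factor $d$ and the second logarithm in Theorem 5(c) are needed. Our lower bound ranges over all admissible approximations, so projection onto cluster marginals may do better. It would also be useful to extend Corollary 9 to parameters that are updated during the pass.
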